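# When the $k$ Best Independent Features Are Nearly the Best $k$

Claude

*Autonomous unpublished manuscript*

**Abstract.** A univariate filter scores each feature on its own and keeps the $k$ highest scores. It has been known since 1967 that this can be suboptimal for prediction, even when the features are independent given the class. We determine when the loss can be held to a constant factor, uniformly in $k$ and in the feature distributions. First, for two classes, we characterize the loss functions that admit an optimal ranking of features, and those that admit a constant-factor ranking. Second, we quantify the factor for the two standard criteria. For mutual information, ranking by a Chernoff distance with an explicit prior-dependent exponent attains a $1-1/e$ fraction of the optimum, even against adaptive selection. At every prior, no additive divergence does better. With $K$ equiprobable classes, the best fraction attainable by a filter is $(1+o(1))/K$. For the reduction in Bayes error, a constant-factor filter exists if and only if the two classes are equiprobable, and its score must then depend on $k$.

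## 1 Introduction

In diagnostic testing, sensor selection and text classification, one must choose $k$ measurements from a large pool in order to predict a class label. A common method is to score the measurements one at a time and keep the top $k$. Such filters are usually justified by the naive Bayes assumption that features are independent given the class (Lewis, 1962).

This assumption does not make filters optimal. Elashoff et al. (1967), Toussaint (1971) and Cover (1974) showed that the best pair of conditionally independent features need not consist of the two best features. Their examples involve a few features and do not show how the loss behaves as $k$ grows. This leaves the following question.

> Is there a univariate score whose top $k$ features always deliver a fixed fraction of the risk reduction delivered by the best $k$ features?

To our knowledge, the existing guarantees for general conditionally independent features concern multivariate search. Frank et al. (2003) use additive distances to prune an exact search over Gaussian features. Krause and Guestrin (2005) show that mutual information is submodular in this model. Greedy selection therefore attains $1-1/e$ of the best fixed subset, up to the error of the Monte Carlo estimates it uses. Chen et al. (2015) compare adaptive greedy selection with the best adaptive policy, but their bound degrades as individual tests become noisier. The last two results allow many classes. For two classes, we obtain the factor $1-1/e$ against adaptive policies with a deterministic filter, under any constraint and with no condition on the noise.

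Several other results are close to ours. Information combining bounds control products of symmetric channels with equiprobable inputs (Land et al., 2005; Sutskover et al., 2005). Kleinberg and Raghu (2018) and Sekar et al. (2021) select teams using individual test scores that depend on the team size. Their objectives are monotone in the individual outcomes, whereas evidence from different features can cancel. Kontorovich (2025) shows that the marginal total variation distances determine that of a $k$-fold product only up to a factor of order $\sqrt k$.

Our main tool is a comparison between mutual information and a Chernoff coefficient. For equal priors it is the classical comparison of the Jensen–Shannon and Hellinger divergences (see Topsøe, 2000). For unequal priors, Pensia et al. (2024) compare these families up to universal constants, using an exponent of order $1/\log(1/\pi)$ for a rare class of probability $\pi$. Their goal is the sample complexity of testing. We identify the optimal exponent and the sharp constants.

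We make two contributions: (1) a characterization of the two-class losses that admit optimal or constant-factor rankings, and (2) guarantees and impossibility results for mutual information and for Bayes error. Throughout, the feature distributions are known, as in the classical question.

Sections 2 and 3 describe the model and the selection criteria. Section 4 gives contribution (1) in Theorem 1, and Section 5 gives contribution (2) in Theorems 2–4. Section 6 contains an example and Section 7 concludes. Three lemmas are proved in Section S1.

## 2 Model

Logarithms are natural. We write $h$ for binary entropy and $\mathrm{kl}(q,p)$ for binary relative entropy. There are two classes except in Section 5.2.

### 2.1 Conditionally Independent Features

Let $Y\in\{0,1\}$ with $\Pr(Y=1)=\pi\in(0,1)$. A *feature* is a pair $f=(P,Q)$ of distributions on a finite set, namely the laws of a measurement given $Y=1$ and given $Y=0$. It is *informative* if $P\ne Q$. A *pool* is a finite list of features whose measurements are independent given $Y$. Repeated entries are conditionally independent copies.

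We write $fg$ for the joint observation of $f$ and $g$, and $f^k$ for $k$ copies of $f$. A subset of the pool is identified with its joint observation.

Let $q_f$ be the posterior probability of $Y=1$ after observing $f$. It has mean $\pi$. Conversely, every finitely supported law $m$ on $[0,1]$ with mean $\pi$ is the law of some $q_f$: take $P(q)=m(q)q/\pi$ and $Q(q)=m(q)(1-q)/(1-\pi)$.

### 2.2 Erased and Revealing Features

The *erased feature* $f^{(\varepsilon)}$ shows $f$ with probability $\varepsilon$, independently of everything else, and otherwise shows a blank. In particular, $Y^{(p)}$ shows the label with probability $p$.

For $s,t\ge0$, the *revealing feature* $z_{s,t}$ shows a blank with probability $e^{-s}$ in class 1 and $e^{-t}$ in class 0. Otherwise it shows the label. The pair $z_{s,t}z_{s',t'}$ has the same posterior law as $z_{s+s',t+t'}$.

### 2.3 Chernoff Coefficients

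For $\alpha\in(0,1)$ and $\beta=1-\alpha$, the Chernoff coefficient and distance (Chernoff, 1952) are

$$
B_\alpha(f)=\sum_xP(x)^\alpha Q(x)^\beta
=E\left[\Big(\frac{q_f}{\pi}\Big)^\alpha\Big(\frac{1-q_f}{1-\pi}\Big)^\beta\right],
\qquad \sigma_\alpha(f)=-\log B_\alpha(f).
\tag{2.1}
$$

We have $B_\alpha(fg)=B_\alpha(f)B_\alpha(g)$. The case $\alpha=1/2$ gives the Bhattacharyya distance.

## 3 Optimal Feature Selection

### 3.1 Risk Reduction

Let $\phi(q)$ be the Bayes risk of a loss function when class 1 has probability $q$. We assume that $\phi$ is continuous and concave on $[0,1]$, and not affine. The *value* of $f$ is

$$
V(f)=\phi(\pi)-E\phi(q_f).
$$

Subtracting an affine function from $\phi$ does not change $V$, so we take $\phi(0)=\phi(1)=0$. Then $\phi>0$ on $(0,1)$, $0\le V\le\phi(\pi)$, and $V(f^{(\varepsilon)})=\varepsilon V(f)$.

The choice $\phi(q)=\min(q,1-q)$ gives the reduction in Bayes error. The choice $\phi=h$ gives the mutual information between the feature and $Y$, denoted $I(f)$. We write $H$ for the entropy of $Y$.

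With $\tilde\phi(x,y)=(x+y)\phi(x/(x+y))$, we have

$$
V(z_{s,t})=\phi(\pi)-\tilde\phi\big(\pi e^{-s},(1-\pi)e^{-t}\big).
\tag{3.1}
$$

### 3.2 Constrained and Adaptive Selection

Let $\mathcal S$ be any nonempty family of feasible subsets of the pool. A *feasible policy* $\tau$ is a decision tree that queries distinct features and whose queries form a member of $\mathcal S$ on every path. Its transcript is itself a feature, so $V(\tau)$ and $B_\alpha(\tau)$ are defined. Fixed subsets are special cases. A randomized policy is a mixture of trees and cannot have larger value than the best tree.

Adaptivity cannot improve a Chernoff coefficient:

$$
B_\alpha(\tau)\ge\min_{S\in\mathcal S}\prod_{f\in S}B_\alpha(f).
\tag{3.2}
$$

This is trivial if the minimum is zero. Otherwise let $R_f=P^\alpha Q^\beta/B_\alpha(f)$, which is a probability distribution. Summing over leaves shows that $B_\alpha(\tau)$ is the expectation of $\prod_{f\text{ queried}}B_\alpha(f)$ when each query $f$ is answered by a draw from $R_f$. This proves (3.2).

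## 4 Feature Filtering

The following is a population version of the univariate filters of Foroughi pour and Dalton (2019). They study the different objective of identifying all features whose laws differ between the classes.

**Definition 1.** A *filter* assigns a score $\sigma(f)\in[-\infty,\infty]$ to each feature and selects $k$ features with highest scores. The score may depend on $\phi$, $\pi$ and $k$, but not on the rest of the pool. It is a *ranking* if it does not depend on $k$. The *ratio* of a filter is the largest $\rho$ such that

$$
V(S)\ge\rho V(T)
$$

for every pool, every $k$, every top-$k$ set $S$ and every set $T$ of size $k$. Ties may be broken arbitrarily.

The next theorem shows that exact optimality is confined to one family of risks. Its symmetric member is the Bayes risk of the exponential loss. Constant-factor optimality requires only quadratic behavior around the prior. As in the converse of Foroughi pour and Dalton, necessity rests on the fact that a feature keeps its score when the rest of the problem changes.

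**Theorem 1.** *Fix $\phi$ and $\pi$.*

*(i) A ranking with positive ratio exists if and only if there are $\lambda\in\mathbb R$ and $0<c_1\le c_2<\infty$ such that, for all $q\in[0,1]$,*

$$
c_1(q-\pi)^2\le\phi(\pi)+\lambda(q-\pi)-\phi(q)\le c_2(q-\pi)^2.
\tag{4.1}
$$

*(ii) A ranking with ratio 1 exists if and only if $\phi(q)=Cq^\alpha(1-q)^{1-\alpha}$ for some $C>0$ and $\alpha\in(0,1)$.*

*Proof.* Normalize $\phi(\pi)=1$. Write $\asymp$ for equality up to positive constants that do not depend on the feature.

We first prove sufficiency. Under the condition in (ii), (2.1) gives $V=1-B_\alpha$, so $\sigma_\alpha$ has ratio 1. The function $\sqrt{q(1-q)}$ satisfies (4.1), so

$$
1-B_{1/2}(f)\asymp E(q_f-\pi)^2.
\tag{4.2}
$$

If $\phi$ also satisfies (4.1), then $V\asymp1-B_{1/2}$, and $\sigma_{1/2}$ has positive ratio.

Now suppose that a ranking $\sigma$ has ratio $\rho>0$. Applying it to the pool $\{f,g\}$ with $k=1$ gives

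$$
V(g)<\rho V(f)\quad\Longrightarrow\quad\sigma(g)<\sigma(f).
\tag{4.3}
$$

Consider a pool with $k$ copies of $f$ and $k$ copies of $Y^{(p)}$. The latter copies have joint value $1-(1-p)^k$. By (4.3), the filter selects the copies of $f$ if $p<\rho V(f)$, and the copies of $Y^{(p)}$ if $p>V(f)/\rho$. Taking limits in $p$ gives

$$
\rho\big(1-e^{-k\rho V(f)}\big)\le V(f^k)\le kV(f)/\rho^2.
\tag{4.4}
$$

When no admissible $p$ exists, the corresponding inequality is trivial.

By continuity of $\phi$, (2.1) and (4.2), there is $\delta\in(0,1)$ such that, for every feature $g$,

$$
B_{1/2}(g)\le\delta\ \Rightarrow\ V(g)\ge\tfrac12,
\qquad
1-B_{1/2}(g)\le\delta\ \Rightarrow\ V(g)\le\tfrac\rho2.
$$

Let $b=1-B_{1/2}(f)>0$. For $k=\lceil b^{-1}\log(1/\delta)\rceil$, the upper bound in (4.4) gives $V(f)\ge\rho^2/(2k)$. If $b\le\delta$, then for $k=\lfloor\delta/b\rfloor$ the lower bound gives $V(f)\le(\log2)/(k\rho)$. If $b>\delta$, then $V(f)\le b/\delta$. Hence

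$$
V(f)\asymp b\asymp E(q_f-\pi)^2.
\tag{4.5}
$$

Taking $q_f=\pi\pm\varepsilon$ with equal probabilities shows that the concave function $\phi$ is differentiable at $\pi$. Next let $q_f=q$ with probability $\varepsilon$, and $q_f=\pi-\varepsilon(q-\pi)/(1-\varepsilon)$ otherwise. Dividing (4.5) by $\varepsilon$ and letting $\varepsilon\to0$ gives (4.1) with $\lambda=\phi'(\pi)$. This proves (i).

Finally suppose $\rho=1$, and put $r=1-V$. Note that $r(fY^{(p)})=(1-p)r(f)$. Let $0<V(g)<V(f)$, and select two features from $\{f,g,Y^{(p)}\}$. By (4.3), the filter discards $Y^{(p)}$ when $p<V(g)$, and discards $g$ when $p>V(g)$. Both choices are optimal. Letting $p\to V(g)$ from each side gives

$$
r(fg)=r(f)r(g).
\tag{4.6}
$$

On replacing $g$ by $g^{(\varepsilon)}$, both sides become affine in $\varepsilon$. Informative features have positive value by (4.5). Thus (4.6) holds for every informative $f$ and every $g$.

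Take $f=z_{0,t}$ with $t>0$. Then (4.6) says that

$$
D(q)=\tilde\phi\big(q,e^{-t}(1-q)\big)-r(f)\phi(q)
$$

has mean zero under every finitely supported law with mean $\pi$. Since $D(0)=D(1)=0$, laws supported on $\{0,q\}$ or $\{q,1\}$ show that $D\equiv0$.

Consequently, the positive continuous function $F(w)=\tilde\phi(1,w)$ on $(0,\infty)$ has $F(e^{-t}w)/F(w)$ independent of $w$. By Cauchy's functional equation, $F(w)=Cw^\beta$. Hence $\phi(q)=Cq^{1-\beta}(1-q)^\beta$, and the boundary values force $0<\beta<1$. ∎

## 5 Approximation Ratios

Theorem 1 does not control how the ratio depends on the prior, and it does not cover scores that depend on $k$. We now address both points for the standard criteria.

### 5.1 Mutual Information and the Chernoff Filter

Let $V=I$, and from now on fix

$$
\alpha=\frac{\pi\log(1/\pi)}{h(\pi)},
\qquad
\beta=\frac{(1-\pi)\log(1/(1-\pi))}{h(\pi)}.
\tag{5.1}
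$$

Each class thus receives its share of the entropy as its exponent. Define

$$
c(\pi)=\inf_{f\text{ informative}}\frac{H\,(1-B_\alpha(f))}{I(f)}.
$$

**Definition 2.** A *divergence score* is a ranking with values in $[0,\infty]$ that satisfies $\sigma(fg)=\sigma(f)+\sigma(g)$ and does not increase when a measurement is passed through a channel.

This class contains the Kullback–Leibler, Jeffreys, Bhattacharyya, Chernoff and Rényi divergences, and their nonnegative combinations.

Part (i) of the next theorem reduces selection under any constraint to the maximization of a sum of scores. With part (ii), it also shows that adaptivity gains at most a factor $e/(e-1)$. Parts (iii) and (iv) limit what other scores can achieve. The proof uses Lemmas S1 and S2.

**Theorem 2.** *With $\alpha$ as in (5.1), the following hold.*

*(i) If $S$ maximizes $\sum_{f\in S}\sigma_\alpha(f)$ over $\mathcal S$, then $I(S)\ge c(\pi)I(\tau)$ for every feasible policy $\tau$.*

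*(ii) For every $\pi$, $c(\pi)\ge1-1/e$. Moreover, $c(1/2)=\log2$, and $c(\pi)\to1-1/e$ as $\pi\to0$.*

*(iii) No divergence score has ratio greater than $c(\pi)$. In particular, the ratio of $\sigma_\alpha$ is exactly $c(\pi)$.*

*(iv) As $\pi\to0$, the supremum of the ratios of all rankings is at most $e/(e+1)+o(1)$.*

*Proof.* Apply Lemma S2 with $q=q_f$ and take expectations. Since $Eh(q_f)=H-I(f)$ and $E\,\mathrm{kl}(q_f,\pi)=I(f)$, we obtain, for every feature,

$$
(1-1/e)\,I(f)\le H\,(1-B_\alpha(f))\le I(f).
\tag{5.2}
$$

(i) By (5.2), (3.2) and the definition of $c(\pi)$,

$$
I(S)\ge H(1-B_\alpha(S))\ge H(1-B_\alpha(\tau))\ge c(\pi)I(\tau).
$$

(ii) The lower bound is (5.2). For $\pi=1/2$ and $u=2q-1$,

$$
\mathrm{kl}(q,\tfrac12)=\sum_{n\ge1}\frac{u^{2n}}{2n(2n-1)}
\le\sum_{n\ge1}\binom{2n}{n}\frac{u^{2n}}{4^n(2n-1)}
=1-\sqrt{1-u^2}.
$$

Hence $I\le1-B_{1/2}$. The leading terms agree, so $q_f=1/2\pm\varepsilon$ with $\varepsilon\to0$ shows that $c(1/2)=H=\log2$.

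Now let $\pi\to0$ and $L=\log(1/\pi)$. We have $H=\pi(L+O(1))$ and

$$
\tilde h(x,y)=x\log(1+y/x)+y\log(1+x/y),
$$

where the last term is at most $x$. For fixed $s\ge0$ and $b\in[0,1]$, (3.1) therefore gives

$$
I(z_{s,bL})/H\ \longrightarrow\ 1-e^{-s}(1-b).
\tag{5.3}
$$

Thus $I(z_{0,L})/H\to1$, while $B_\alpha(z_{0,L})=e^{-\beta L}\to1/e$. This proves the limit.

(iii) We use a large-sample simulation argument of the kind developed by Mu et al. (2021). Let $\sigma$ be a divergence score. For $g=(P,Q)$ with $B_\alpha(g)>0$, put $R=P^\alpha Q^\beta/B_\alpha(g)$. Then

$$
\alpha\,\mathrm{KL}(R\|P)+\beta\,\mathrm{KL}(R\|Q)=\sigma_\alpha(g).
\tag{5.4}
$$

We claim that $\sigma(g)\le\sigma(z_{s,t})$ whenever $s>\mathrm{KL}(R\|P)$ and $t>\mathrm{KL}(R\|Q)$. By the weak law of large numbers under $R$,

$$
\sum_x\min\{e^{ns}P^n(x),e^{nt}Q^n(x)\}
\ge E_{R^n}\min\Big\{e^{ns}\frac{P^n}{R^n},e^{nt}\frac{Q^n}{R^n}\Big\}\longrightarrow\infty.
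$$

For large $n$ there is thus a probability distribution $\nu$ with $e^{-ns}\nu\le P^n$ and $e^{-nt}\nu\le Q^n$.

We can now simulate $g^n$ from $z_{s,t}^n$. If all $n$ outcomes are blank, draw from $\nu$. If class 1 is revealed, draw from the normalization of $P^n-e^{-ns}\nu$. If class 0 is revealed, draw from the normalization of $Q^n-e^{-nt}\nu$. Definition 2 gives $n\sigma(g)\le n\sigma(z_{s,t})$, proving the claim.

Fix an informative $f$ and apply the claim to $g=f^{(\varepsilon)}$. Choose $s$ and $t$ to exceed their lower bounds by $\varepsilon^2$. By (5.4),

$$
\alpha s+\beta t=\varepsilon(1-B_\alpha(f))+O(\varepsilon^2).
$$

The gradient of $\tilde h$ at $(\pi,1-\pi)$ is $(\log\frac1\pi,\log\frac1{1-\pi})$. So (3.1) gives

$$
I(z_{s,t})=H(\alpha s+\beta t)+O(s^2+t^2).
\tag{5.5}
$$

From the pool $\{g,z_{s,t}\}$ with $k=1$, the filter may select $z_{s,t}$. Since $I(g)=\varepsilon I(f)$, letting $\varepsilon\to0$ bounds its ratio by $H(1-B_\alpha(f))/I(f)$. Take the infimum over $f$.

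(iv) Suppose rankings with ratio at least $\rho>0$ exist along a sequence $\pi\to0$. Fix a rational $\lambda\in(0,\rho)$. Choose integers $j,k$ with $j/k=\lambda$, large enough that $\rho(1-e^{-1/j})>1/k$.

Let $f=z_{1/j,0}$ and $g=z_{0,L/k}$. By (5.3) and (4.3), $f$ outranks $g$ for small $\pi$. From a pool with $j$ copies of $f$ and $k$ copies of $g$, the filter selects $f^jg^{k-j}$. By (5.3),

$$
I(f^jg^{k-j})/H\to1-\lambda/e,\qquad I(g^k)/H\to1.
$$

Hence $\rho\le1-\lambda/e$. Letting $\lambda\uparrow\rho$ gives $\rho\le e/(e+1)$. ∎

### 5.2 Information Gain and Many Classes

The *information gain filter* uses the score $I(f)$ itself. In this subsection $Y$ may take $K\ge2$ values, and a feature is a list of $K$ class-conditional laws.

Forman (2004) observed that multiclass filters can spend their whole budget on a few easy classes. The next theorem gives the asymptotic cost of this effect and shows that no filter avoids it. The proof uses Lemma S3, which bounds the redundancy between two measurements.

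**Theorem 3.** *Let $V=I$.*

*(i) For two classes and any prior, the information gain filter has ratio at least $1-e^{-(1-1/e)}>0.468$. Its ratio tends to $1-1/e$ as $\pi\to0$.*

*(ii) For $K$ equiprobable classes, its ratio is at least $1/(6K)$, and at least $(1-o(1))/K$ as $K\to\infty$. No filter has ratio greater than $(1+1/\log K)/K$.*

*Proof.* Let $S=\{f_1,\dots,f_k\}$ be the selected set and $x=\sum_jI(f_j)$. For conditionally independent measurements $X,X'$,

$$
I(Y;X,X')=I(Y;X)+I(Y;X')-I(X;X').
\tag{5.6}
$$

Thus every set $T$ of size $k$ has $I(T)\le\min(x,H)$. Consequently, if $I(S)\ge G(x)$ for an increasing concave function $G$ with $G(0)=0$, the ratio is at least $G(H)/H$.

For two classes, (5.2) gives $B_\alpha(f_j)\le\exp\{-(1-1/e)I(f_j)/H\}$, and hence

$$
I(S)\ge H\big(1-e^{-(1-1/e)x/H}\big).
$$

This proves the first assertion.

For any number of classes, let $C$ be the constant in Lemma S3, and put $I_j=I(f_1\cdots f_j)$ and $I_0=0$. By (5.6),

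$$
I_j\ge I_{j-1}+I(f_j)(1-I_{j-1}/C).
$$

Since $I_j$ is nondecreasing, $(C-I_j)_+\le(C-I_{j-1})_+e^{-I(f_j)/C}$. Therefore $I(S)\ge C(1-e^{-x/C})$, and the ratio is at least

$$
(C/H)\big(1-e^{-H/C}\big).
\tag{5.7}
$$

For two classes and $\pi\to0$, we may take $C/H\to1$, so (5.7) tends to $1-1/e$. For $K$ equiprobable classes, we may take $C/H=1/(5.2K)$, or $C/H=(1-o(1))/K$. These give the remaining lower bounds.

For the upper bound in (i), fix $s>1$ and choose $k$ with $1-e^{-s/k}>1/k$. Take $k$ copies each of $z_{s/k,0}$ and $z_{0,L/k}$. By (5.3), for small $\pi$ the filter selects the first group and attains at most a fraction $1-e^{-s}+o(1)$ of the optimum. Let $s\downarrow1$.

For the upper bound in (ii), take $k=K$ and a pool with $K$ copies of each indicator $\mathbf 1\{Y=y\}$. For any score, the copies of a highest-scoring indicator form a top-$K$ set. Their information is $h(1/K)\le(1+\log K)/K$, whereas one copy of each indicator gives $\log K$. ∎

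### 5.3 Bayes Error

Let $\phi(q)=\min(q,1-q)$. This function violates (4.1) at every prior, so no ranking has positive ratio. For equal priors, the reason is that the value of rare strong evidence grows like $k$, while that of frequent weak evidence grows like $\sqrt k$. A successful score must compare the two at the correct $k$.

For $f=(P,Q)$, let $m=(P+Q)/2$ and $v=(P-Q)/(P+Q)$. Define

$$
\theta_k(f)=\max\big\{\theta\in[0,1]:\ k\,E_m\min(v^2,\theta|v|)\ge\theta^2\big\}.
\tag{5.8}
$$

Up to truncation at 1, this is the function Klass (1980) uses to approximate the mean absolute value of a sum of i.i.d. variables, applied here to $v$.

**Theorem 4.** *Let $V$ be the reduction in Bayes error.*

*(i) If $\pi=1/2$ and $S$ is a top-$k$ set for $\theta_k$, then $V(S)\ge V(\tau)/9$ for every policy $\tau$ that makes at most $k$ queries.*

*(ii) If $\pi\ne1/2$, every filter has ratio zero, already for $k=2$.*

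*Proof.* (i) Write $U=2q-1$ for the current posterior bias, so that $V=E|U|/2$. Given $U$, the outcome of a new feature has law $(1+Uv)m$. Observing it changes $U$ by the martingale increment

$$
\Delta=\frac{v(1-U^2)}{1+Uv}.
\tag{5.9}
$$

Let $\theta$ be the smallest selected score. If $\theta=0$, all unselected features are uninformative and there is nothing to prove. Assume $\theta>0$.

The function $t\mapsto t^{-2}E_m\min(v^2,t|v|)$ is continuous and nonincreasing on $(0,\infty)$. Thus $E_m\min(v^2,\theta|v|)$ is at least $\theta^2/k$ for selected features. If $\theta<1$, it is at most $\theta^2/k$ for unselected features.

We first bound the selected value from below. Let $U_0=0,U_1,\dots,U_k$ be the biases as the selected features are observed, and put $A=E|U_k|$. Define the convex function

$$
\psi(u)=\begin{cases}u^2/(2\theta),&|u|\le\theta,\\ |u|-\theta/2,&|u|>\theta.\end{cases}
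$$

Suppose $x=|U|/\theta<1$. Since $\psi''=1/\theta$ within distance $\theta(1-x)$ of $U$,

$$
\psi(U+\Delta)-\psi(U)-\psi'(U)\Delta
\ge\frac1{2\theta}\min\{\Delta^2,\theta(1-x)|\Delta|\}.
$$

We have $1-U^2\ge1-x^2$ and $(1-U^2)/(1+Uv)\ge1-x$. By (5.9), the conditional expected increase of $\psi$ is therefore at least

$$
\frac{(1-x)(1-x^2)}{2\theta}E_m\min(v^2,\theta|v|)
\ge\frac{\theta}{2k}\Big(1-\frac{5x}4\Big).
$$

Here we used $(1-x)(1-x^2)-(1-5x/4)=x(x-1/2)^2$. For $x\ge1$, the final lower bound is negative and holds by convexity of $\psi$.

Sum over the $k$ steps, and use $\psi(u)\le|u|$ and $E|U_j|\le A$. This gives $A\ge\theta/2-5A/8$, that is,

$$
A\ge4\theta/13.
\tag{5.10}
$$

If $\theta=1$, this proves (i).

Assume $\theta<1$. Reveal all selected features and then run $\tau$, obtaining a final bias $U^*$. Extra observations cannot reduce the value, so $2V(\tau)\le E|U^*|$. At most $k$ unselected features are queried.

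Split each of their increments into two parts, according to whether $|v|>\theta$ or $|v|\le\theta$. By (5.9), the first part has conditional absolute mean at most $E_m[|v|\mathbf 1_{|v|>\theta}]$. The second has conditional second moment at most $2E_m[v^2\mathbf 1_{|v|\le\theta}]$.

Let $y\theta^2$ be the expected sum of $E_m[v^2\mathbf 1_{|v|\le\theta}]$ over these queries. Then $0\le y\le1$, and the expected sum of $E_m[|v|\mathbf 1_{|v|>\theta}]$ is at most $(1-y)\theta$. The conditional means of the two parts cancel, so we may center both. The triangle inequality for the first part and martingale orthogonality for the second give

$$
E|U^*-U_k|\le2(1-y)\theta+\theta\sqrt{2y}\le9\theta/4.
$$

By (5.10), $E|U^*|\le(1+117/16)A\le9A$.

(ii) By symmetry assume $t=(1-\pi)/\pi>1$. Then $V=\pi\sum_x(P(x)-tQ(x))_+$. Let $f$ be binary with $P(1)=\varepsilon t$ and $Q(1)=\varepsilon$, and let $g=z_{0,(\log t)/2}$. Direct calculation gives

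$$
V(ff)=\pi\varepsilon^2(t^2-t),\qquad V(gg)=0,\qquad V(fg)\ge\pi\varepsilon(t-\sqrt t).
$$

In the pool $\{f,f,g,g\}$, either $\{f,f\}$ or $\{g,g\}$ is a top-two set. Let $\varepsilon\to0$. ∎

## 6 Comparison of Scores on an Example

The dependence of the exponent on the prior is necessary. The Bhattacharyya distance gives equal scores to $z_{\varepsilon,0}$ and $z_{0,\varepsilon}$. By (5.5), its ratio for mutual information is at most $\beta/\alpha$, which tends to zero as $\pi\to0$. The same argument, with the two parameters rescaled, applies to every fixed Chernoff exponent. The Kullback–Leibler score $\mathrm{KL}(P\|Q)$ has ratio zero, since it is infinite on $z_{\varepsilon,0}$ for every $\varepsilon>0$.

For a numerical instance, let $\pi=0.01$, so that $\alpha\approx0.822$. Select ten features from ten copies of $z_{0.10,\,0}$ and ten copies of $z_{0,\,0.11}$. The Bhattacharyya filter selects the second group, which by (3.1) carries about $0.011$ nats. The filter of Theorem 2 selects the first group, which carries about $0.032$ nats.

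## 7 Conclusion

For two classes, conditional independence justifies filtering up to a constant factor under a broad class of losses, although it rarely makes filtering exactly optimal. For mutual information, the factor is at least $1-1/e$ at every prior, and the optimal divergence score is explicit. The justification fails for Bayes error with unequal priors, and it weakens in proportion to the number of equiprobable classes.

Some constants remain undetermined. For mutual information, the best prior-uniform ratio over all rankings, including non-additive ones, lies between $1-1/e\approx0.632$ and $e/(e+1)\approx0.731$. We do not know whether information gain attains $1-1/e$ at every prior, and we have not optimized the constant $1/9$.

## Supplementary Material

### S1 Proof of Lemmas

Let $\mu(x)=1/x-1/(e^x-1)$, with $\mu(0)=1/2$. This is the mean of the density proportional to $e^{-ux}$ on $[0,1]$. Its derivative is minus the variance of that density, so $\mu$ decreases strictly from 1 to 0 on $\mathbb R$.

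For $p\in(0,1)$, put $\ell_1=\log\frac1p$, $\ell_0=\log\frac1{1-p}$, and

$$
\alpha(p)=\frac{p\ell_1}{h(p)},\qquad
\beta(p)=\frac{(1-p)\ell_0}{h(p)},\qquad
\kappa(p)=1-\frac{\ell_0\ell_1}{h(p)}.
$$

We have $h(p)/(\ell_0\ell_1)=\int_0^1[p^u+(1-p)^u]\,du$, and the integrand lies between $1$ and $2^{1-u}$. This gives the bounds of Topsøe (2001),

$$
0\le\kappa\le1-\log2.
\tag{S1.1}
$$

Differentiation gives

$$
h\beta'=\alpha(1-\ell_0)-\beta(\ell_1-1)=\kappa.
\tag{S1.2}
$$

In particular, $\beta$ is nondecreasing.

**Lemma S1.** *Let $W_p(x)=xe^{-\beta(p)x}/(1-e^{-x})$, with $W_p(0)=1$. Then $\kappa(p)W_p(x)\le1/e$ for all $p\in(0,1)$ and $x\in\mathbb R$.*

*Proof.* The statement is invariant under $(p,x)\mapsto(1-p,-x)$. Assume $p\le1/2$, so that $\beta\le1/2$. Since $(\log W_p)'=\mu-\beta$, the maximum is attained at the point $x^*\ge0$ with $\mu(x^*)=\beta$.

First suppose $1/5\le p\le1/2$, and let $t=\beta/\alpha$. The equation for $x^*$ gives $x^*/(1-e^{-x^*})=1+\alpha x^*$. Using $ye^{-y}\le1/e$,

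$$
W_p(x^*)=\frac{t+\beta x^*}{t}e^{-\beta x^*}\le\frac{1}{e\,te^{-t}}.
$$

By monotonicity of $\beta$, we have $1\ge t\ge4\log(5/4)/\log5>0.55$. Hence $te^{-t}>0.31>1-\log2\ge\kappa$, as required.

Now suppose $p\le1/5$, and write $L=\ell_1>1.6$. Put $\lambda=(1-p)\ell_0/p$, so that $\beta=\lambda/(L+\lambda)$. The power series of $\ell_0$ gives

$$
\lambda\le1-\frac p2,\qquad \frac{\ell_0}p-1\ge\frac p2+\frac{p^2}3.
\tag{S1.3}
$$

We claim that $x^*\ge L$. By (S1.3), it suffices to show

$$
\frac{1-p/2}{L+1-p/2}\le\frac1L-\frac1{e^L-1}.
$$

Using $pe^L=1$, this rearranges to $e^L+p/2\ge L^2+L/2+3/2$. The function $e^L-L^2-L/2-3/2$ is positive at $1.6$ and increasing thereafter, which proves the claim. It follows that

$$
W_p(x^*)\le\frac{1}{e\beta(1-p)}.
$$

It remains to show $\kappa\le\beta(1-p)$. We have $\kappa=\beta-\alpha(\ell_0/p-1)$ and $\alpha/\beta=L/\lambda$. By (S1.3), it suffices that

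$$
L\Big(\frac12+\frac p3\Big)+\frac p2\ge1.
$$

At $p=1/5$ the left side exceeds $1.01$. Its derivative in $p$ is $-1/(2p)+1/6+L/3$, which is negative because $L\le1/p-1$. The inequality therefore holds for all $p\le1/5$. ∎

**Lemma S2.** *For all $\pi\in(0,1)$ and $q\in[0,1]$,*

$$
0\le h(\pi)\Big(\frac q\pi\Big)^{\alpha(\pi)}\Big(\frac{1-q}{1-\pi}\Big)^{\beta(\pi)}-h(q)\le\frac1e\,\mathrm{kl}(q,\pi).
$$

*Proof.* The cases $q\in\{0,1\}$ are immediate. Otherwise fix $q$ and vary the prior. Let

$$
a=\frac qp,\qquad b=\frac{1-q}{1-p},\qquad G(p)=h(p)\,a^{\alpha(p)}b^{\beta(p)}.
$$

Then $G(q)=h(q)$. Since $h'=\ell_1-\ell_0$, $\alpha/p=\ell_1/h$ and $\beta/(1-p)=\ell_0/h$, (S1.2) gives

$$
(\log G)'=\frac{h'}h-\frac\alpha p+\frac\beta{1-p}+\beta'\log\frac ba
=\frac\kappa h\log\frac ba.
$$

Also $\partial_p\mathrm{kl}(q,p)=b-a$. Hence

$$
G'(p)=\kappa\,a^\alpha b^\beta\log\frac ba
=\kappa(p)\,W_p\Big(\log\frac ab\Big)\,\partial_p\mathrm{kl}(q,p).
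$$

By (S1.1) and Lemma S1, the factor $\kappa W_p$ lies in $[0,1/e]$. The function $\mathrm{kl}(q,p)$ increases as $p$ moves away from $q$. Integrating from $q$ to $\pi$ completes the proof. ∎

**Lemma S3.** *Let $Y$ take at least two values, with smallest class probability $1/M$. If $X$ and $X'$ are finitely valued and independent given $Y$, then*

$$
I(X;X')\le I(Y;X)\,I(Y;X')/C
$$

*with $C=(\log M)/(5.2M)$. As $M\to\infty$, one may take $C=(1-o(1))(\log M)/M$, where the $o(1)$ term depends only on $M$.*

*Proof.* Let $\Psi(z)=(1+z)\log(1+z)-z$ for $z\ge-1$. The function

$$
\Psi(z)/z^2=\int_0^1\frac{1-s}{1+sz}\,ds
$$

is decreasing and equals 1 at $z=-1$. For $z>0$,

$$
\frac{\Psi(z)}{z\Psi'(z)}=1-\mu(\log(1+z)),
$$

which is increasing and at least $1/2$. Thus $\Psi(z)\ge\frac z2\log(1+z)$, and $x\mapsto\log\Psi(e^x)$ is concave. Concavity gives

$$
\Psi(uw/M)\,\Psi(M)\le\Psi(u)\Psi(w),\qquad 0<u,w\le M.
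\tag{S1.4}
$$

Let $\pi_y$ be the class probabilities, and fix outcomes $x,x'$ of positive marginal probability. Define

$$
a_y=\frac{\Pr(y\mid x)}{\pi_y},\qquad b_y=\frac{\Pr(y\mid x')}{\pi_y},\qquad
\xi=\sum_y\pi_y(a_y-1)(b_y-1),
$$

$$
D=\sum_y\pi_y\Psi(a_y-1),\qquad D'=\sum_y\pi_y\Psi(b_y-1).
$$

Conditional independence gives $1+\xi=\Pr(x,x')/(\Pr(x)\Pr(x'))$. Under the product of the marginal laws, $\Psi(\xi)$ has mean $I(X;X')$, and $DD'$ has mean $I(Y;X)I(Y;X')$. It therefore suffices to prove $\Psi(\xi)\le DD'/C$. We may assume $DD'>0$, since otherwise $\xi=0$.

Define $u,w>0$ by $u^2=M\sum_y\pi_y(a_y-1)^2$ and $w^2=M\sum_y\pi_y(b_y-1)^2$. Then $u,w\le M$, $a_y-1\le u$ and $b_y-1\le w$. Monotonicity of $\Psi(z)/z^2$ and the Cauchy–Schwarz inequality give

$$
D\ge\Psi(u)/M,\qquad D'\ge\Psi(w)/M,\qquad|\xi|\le uw/M.
\tag{S1.5}
$$

If $\xi\ge0$, (S1.4) and (S1.5) yield

$$
\Psi(\xi)\le\Psi(uw/M)\le M^2DD'/\Psi(M).
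\tag{S1.6}
$$

If $\xi<0$, then

$$
\Psi(\xi)\le\min(1,uw/M)^2\le\Psi(uw/M)/\Psi(1).
\tag{S1.7}
$$

So $C=\Psi(1)\Psi(M)/M^2$ is valid. Since $\Psi(1)/2>1/5.2$, the first assertion follows.

For the second, put $L=\log M$ and let $M\to\infty$. We need $\Psi(\xi)/(DD')\le(1+o(1))M/L$. For $\xi\ge0$ this is (S1.6), so assume $\xi<0$.

Suppose $u\ge M/L$. Since $\xi=\sum_y\pi_ya_y(b_y-1)$, Jensen's inequality gives $\Psi(\xi)\le(1+u)D'$. Hence

$$
\frac{\Psi(\xi)}{DD'}\le\frac{M(1+u)}{\Psi(u)}\le\frac{M}{\log(1+u)-1}\le(1+o(1))\frac ML.
$$

The case $w\ge M/L$ is symmetric.

Finally suppose $u,w\le M/L$. By (S1.5) and (S1.7),

$$
\frac{\Psi(\xi)}{DD'}\le\frac{\min(M,uw)^2}{\Psi(u)\Psi(w)}.
$$

The right side increases in each variable when $uw\le M$, and decreases in each when $uw\ge M$. For large $M$, its maximum over this square is therefore attained on $uw=M$. There both variables are at least $L$, and one is at least $\sqrt M$. The right side is then at most

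$$
\frac{4M}{\log u\,\log w}\le\frac{8M}{L\log L}=o(M/L).\qquad∎
$$
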